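\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Osc}{Osc}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\R}{\mathbb R}
\newcommand{\Oax}{\Osc_{\rm ax}}

\begin{document}

\title[A converse to the one dimensional $\Gamma_2$ criterion]
{A converse to the one dimensional $\Gamma_2$ criterion, and sharp Poincar\'e
bounds for convex perturbations of product measures.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The integrated $\Gamma_2$ criterion bounds the spectral gap of a product
measure perturbed by a convex potential $W$ in terms of the restrictions of $W$
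to coordinate lines. We prove a converse: for any $C^2$ single site potential
and any prescribed convex $C^2$ restriction (with finite total mass), the
resulting one dimensional bound is approached in high dimension.
We apply this to the Holley--Stroock type inequality of P. Cattiaux and
A. Guillin on bounded boxes, where $W$ oscillates by at most $K$ on each
coordinate line. For log-concave factors, the best dimension free replacement
for their factor $12e^K$ has order $e^K/K$ as $K\to\infty$. For the uniform
measure on the unit cube we find the worst Poincar\'e constant exactly for
every $K$; it is equivalent to $e^K/(16K)$. If the single site potential is not
convex and $K$ is large, the Poincar\'e constant can grow exponentially with the
dimension.
\end{abstract}

\maketitle

\section{Introduction, framework and presentation of the results.}

Since the works of B. Helffer \cite{Hel} and M. Ledoux \cite{Led}, a standard
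way to bound a spectral gap uniformly in the dimension is to integrate
$\Gamma_2$, discard the mixed derivatives and the convex part of the
interaction, and study what remains on each coordinate line. See
\cite{Chen,BCE} for developments.

P. Cattiaux and A. Guillin \cite[Section 5]{CG} drew from this method a variant
of the Holley--Stroock principle \cite{HS}. For a convex perturbation of a
log-concave product measure on a box, the full oscillation, which may be of
order $n$, can be replaced by the oscillation $K$ along coordinate lines. The
Poincar\'e constant is then multiplied by at most $12e^K$.

The method looks wasteful. Product perturbations of the uniform measure on a
cube, for instance, never increase its Poincar\'e constant when they are
log-concave. We show that in high dimension the discarded terms can
nevertheless be made negligible, whatever the restrictions to lines are. This
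turns the search for optimal dimension free constants into a one dimensional
problem, which we then study.

\subsection{Framework.}

Let $D=\prod_{i=1}^nJ_i$ be a product of open intervals and
\begin{equation}\label{mu}
\mu(dx)=Z^{-1}e^{-V(x)}\,\mathbf 1_D(x)\,dx,\qquad
V(x)=W(x)+\sum_{i=1}^nh_i(x_i),
\end{equation}
a probability measure. \emph{The perturbation $W$ is always convex.} When
$e^{-h_i}$ is integrable, $\theta_i$ denotes the probability measure
proportional to $e^{-h_i(s)}ds$ on $J_i$. We drop the index when all the factors
are equal. The constant $C_P(\mu)=1/SG(\mu)$ is the best one in
$\Var_\mu(f)\le C_P(\mu)\,\mu(|\nabla f|^2)$, $f\in C^1_b(D)$. We set
$$W_{i,x}(s)=W(x_1,\dots,x_{i-1},s,x_{i+1},\dots,x_n),\qquad
\Oax W=\sup_{i,x}\Osc W_{i,x}.$$
We call the situation \emph{regular} if either $D=\R^n$ and $W,h_i$ are $C^2$,
or $D$ is bounded and $W,h_i$ are $C^2$ up to the boundary.

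For $h\in C^2(J)$ and $w$ convex on an open interval $J$, define
\begin{equation}\label{lambda}
\lambda(h,w)=\inf_{g\in C_c^\infty(J),\ g\ne0}
\frac{\int_J(g'^2+h''g^2)\,e^{-h-w}}{\int_Jg^2\,e^{-h-w}}\ \in[-\infty,+\infty).
\end{equation}
Here $w$ appears in the weight but $w''$ does not appear in the numerator. The
following is what the proofs of \cite[Proposition 3.1]{Led} and
\cite[Proposition 5.1]{CG} give before any further estimate is made. It is
proved in the Appendix.

\begin{proposition}[Helffer, Ledoux]\label{HL}
In the regular situation, $SG(\mu)\ge\inf_{i,x}\lambda(h_i,W_{i,x})$.
\end{proposition}

\subsection{Presentation of the main results.}

Our first result is the converse.

\begin{theorem}\label{converse}
Let $J$ be any open interval and $h,w\in C^2(J)$, with $w$ convex and
$e^{-h-w}$ integrable. Let $\varepsilon>0$ and $k\in\mathbb N$. There are
convex $C^2$ functions $W_n$ on $J^n$ such that the measures $\mu_n$ given by
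\eqref{mu} with $W=W_n$ and $h_i=h$ have the following properties.
\begin{enumerate}
\item Every $(W_n)_{i,x}$ is the sum of $w$, a constant, and a smooth function
of $C^k_b(J)$ norm at most $\varepsilon$.
\item $\limsup_{n}SG(\mu_n)\le\max(\lambda(h,w),0)+\varepsilon$.
\item If $\lambda(h,w)<0$, then $SG(\mu_n)\le Ce^{-cn}$, with $c,C>0$
independent of $n$.
\end{enumerate}
\end{theorem}

Thus, even if all the one dimensional conditional laws are known to be
arbitrarily close to one given law, convexity of $W$ guarantees no more than
$\lambda(h,w)$. For the class considered in \cite{CG}, put
$$\lambda_K(h)=\inf\{\lambda(h,w):\ w\text{ convex on }J,\ \Osc w\le K\},
\qquad E(K)=\frac{e^K-1}{K}.$$

\begin{theorem}\label{exact}
Let $J$ be bounded, $h\in C^2(\bar J)$, $h_i=h$ and $K>0$. Then
$$\inf\{SG(\mu):\ n\ge1,\ W\text{ convex on }J^n,\ \Oax W\le K\}
=\max(\lambda_K(h),0).$$
If $\lambda_K(h)<0$, this class contains measures whose spectral gap is
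exponentially small in $n$. This is the case for all large $K$ whenever $h$ is
not convex.
\end{theorem}

\begin{theorem}\label{logconc}
Let the $J_i$ be bounded, the $h_i\in C^2(\bar J_i)$ convex, and $W$ convex with
$\Oax W\le K$. Then
$$C_P(\mu)\le\min\big(e^K,\,22\,E(K)\big)\,\max_iC_P(\theta_i).$$
\end{theorem}

The gain of a factor $K$ is all that is possible. For $s>0$ and
$z\in(-\infty,+\infty]$, set
\begin{equation}\label{ell}
\kappa(s,z)=\int_{-\infty}^z\frac{s\,dy}{s+\cosh y},\qquad
\ell(K)=\inf\Big\{\frac Ks+2\arctan e^{-z}:\ \kappa(s,z)=K\Big\}.
\end{equation}

\begin{theorem}\label{cube}
Let $K>0$. The supremum of $C_P(\mu)$ over all $n$ and all
$\mu=Z^{-1}e^{-W}dx$ on $(0,1)^n$, with $W$ convex and $\Oax W\le K$, equals
$\ell(K)^{-2}$. Moreover
$$\ell(K)^{-2}\sim\frac{e^K}{16K}\qquad\text{as }K\to+\infty.$$
\end{theorem}

The uniform law on $(0,1)$ has Poincar\'e constant $\pi^{-2}$. Hence the
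smallest factor $\Lambda(K)$ which can replace $12e^K$ in
\cite[Corollary 5.2]{CG} satisfies
\begin{equation}\label{Lambda}
\Big(\frac{\pi^2}{16}+o(1)\Big)\frac{e^K}{K}\ \le\ \Lambda(K)\ \le\
22\,\frac{e^K}{K}.
\end{equation}
Our examples also show that convexity of the $h_i$ has to be added to the
hypotheses of \cite[Proposition 5.1]{CG} (Remark \ref{erratum}). In Section
\ref{secLS} we show that, on the unit cube, the worst log-Sobolev constant also
has order $e^K/K$.

\medskip

Besides \cite{CG}, the closest earlier work is that of B. Klartag \cite{Kl}. He
proved dimension free transport and log-Sobolev inequalities on the cube under
conditions along the axes. Under $\Oax W\le K$ his constants have order
$e^{2K}$. He also used an equicorrelated Gaussian measure restricted to the cube
as an obstruction. Our examples are of mean field type too, and writing such a
measure as a mixture of products is the classical device of the Curie--Weiss
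model \cite{EN}. What is added here is an interaction built from an arbitrary
test function in \eqref{lambda}, which is globally convex and has prescribed
restrictions to lines. The recent solution of the KLS conjecture (see \cite{BKL}
and the references there) identifies the Poincar\'e constant of a log-concave
measure with the norm of its covariance, up to a universal factor. It does not
say how large this covariance can be in our classes, and we do not use it.

\section{Mean field examples.}\label{secMF}

In this section we prove Theorem \ref{converse}. Let $\eta$ be the probability
measure proportional to $e^{-h-w}$ on $J$. Fix $g\in C_c^\infty(J)$ with
$\eta(g^2)=1$, let $u$ be the primitive of $g$ with $\eta(u)=0$, and put
$$Q=\eta(g'^2+h''g^2),\qquad f=(h'+w')g-g'.$$
Integration by parts gives $\eta(f\psi)=\eta(g\psi')$ for $\psi\in C^1(J)$. In
particular
\begin{equation}\label{ipp}
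\eta(fu)=1,\qquad\eta(f^2)=\eta(gf')=Q+\eta(w''g^2).
\end{equation}

Fix $\varepsilon_0>0$. As $w''$ is continuous, we can choose a smooth $m$,
compactly supported in the open set $\{w''>0\}$, such that
$$0\le m\le w'',\qquad\eta\big((w''-m)g^2\big)\le\varepsilon_0.$$
Define two bounded smooth functions $a,b$ and a number $\gamma$ by
$$b'=mg,\quad\eta(b)=0,\qquad a=mg^2+\varepsilon_1,\qquad
\gamma=\eta(a)-\eta(b^2),$$
where $\varepsilon_1\in(0,\varepsilon_0]$ is chosen so that $\gamma\ne0$. For
$\delta>0$, our example is
\begin{equation}\label{Wn}
\varphi(s,t)=w(s)-t\,b(s)+\frac{t^2}2\,a(s),\qquad
W_n(x)=-\ln\int_{-\delta}^{\delta}e^{-\sum_{i=1}^n\varphi(x_i,t)}\,dt.
\end{equation}
The reason for this choice is that, at $t=0$, the Hessian of $\varphi$ in the
direction $(g(s),1)$ equals $(w''-m)g^2+\varepsilon_1$. Moving all the
coordinates together along $g$ therefore costs almost nothing, while a single
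coordinate feels the whole curvature $w''$.

\begin{lemma}\label{lines}
For $\delta$ small enough, independently of $n$, the function $W_n$ is convex
and satisfies {\rm(1)} in Theorem \ref{converse}.
\end{lemma}

\begin{proof}
For $s$ outside the support of $m$, $\Hess\varphi(s,t)$ is diagonal with entries
$w''(s)\ge0$ and $\varepsilon_1$. On the support of $m$, which is compact,
$$\Hess\varphi(s,0)=\begin{pmatrix}w''&-mg\\-mg&mg^2+\varepsilon_1\end{pmatrix}$$
has $w''>0$ and determinant at least $\varepsilon_1w''>0$. So $\varphi$ is
convex on $J\times[-\delta,\delta]$ for small $\delta$. Marginals of log-concave
functions are log-concave \cite{Pr}, hence $W_n$ is convex.

For fixed $i$ and $x$, there is a probability measure $\pi$ on
$[-\delta,\delta]$ such that
$$(W_n)_{i,x}(s)=w(s)+\text{const}-\ln\int e^{tb(s)-t^2a(s)/2}\,\pi(dt).$$
The integrand is $1+O(\delta)$ in $C^k_b(J)$, uniformly in $t$. So the last term
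is $O(\delta)$ in $C^k_b(J)$, uniformly in $\pi$.
\end{proof}

Introduce $Z(t)=\eta(e^{tb-t^2a/2})$ and $\eta_t=Z(t)^{-1}e^{tb-t^2a/2}\,\eta$.
Then
\begin{equation}\label{mix}
\mu_n=\int\eta_t^{\otimes n}\,\pi_n(dt),\qquad
\pi_n(dt)\propto Z(t)^n\,\mathbf 1_{|t|\le\delta}\,dt,
\end{equation}
and, for bounded $\psi$,
\begin{equation}\label{taylor}
\ln Z(t)=-\tfrac12\gamma t^2+O(|t|^3),\qquad
\eta_t(\psi)=\eta(\psi)+t\,\eta(\psi b)+O(t^2).
\end{equation}

\begin{lemma}\label{pos}
If $\gamma>0$, then $Q+2\varepsilon_0>0$ and, for $\delta$ small enough,
$\limsup_nSG(\mu_n)\le Q+2\varepsilon_0$.
\end{lemma}

\begin{proof}
Take $\delta$ such that $\ln Z(t)\le-\gamma t^2/4$ on $[-\delta,\delta]$. By
dominated convergence, the law of $\sqrt n\,t$ under $\pi_n$ converges, with all
its moments, to the centered Gaussian law of variance $1/\gamma$. Let
$F(x)=n^{-1/2}\sum_iu(x_i)$. By \eqref{mix} and \eqref{taylor},
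\begin{align*}
\mu_n(|\nabla F|^2)&=\int\eta_t(g^2)\,\pi_n(dt)\longrightarrow1,\\
\Var_{\mu_n}(F)&=\int\Var_{\eta_t}(u)\,\pi_n(dt)+n\Var_{\pi_n}(\eta_t(u))
\longrightarrow\sigma^2:=\eta(u^2)+\frac{\eta(ub)^2}{\gamma}.
\end{align*}
By \eqref{ipp} and the Cauchy--Schwarz inequality,
$$1=\big(\eta(u(f-b))+\eta(ub)\big)^2\le\sigma^2\,\big(\eta((f-b)^2)+\gamma\big).$$
Since $\eta(fb)=\eta(mg^2)$, the last factor equals
$$\eta(f^2)-2\eta(mg^2)+\eta(a)=Q+\eta\big((w''-m)g^2\big)+\varepsilon_1
\le Q+2\varepsilon_0.$$
Hence $0<\sigma^{-2}\le Q+2\varepsilon_0$.
\end{proof}

\begin{lemma}\label{neg}
If $\gamma<0$, then for each small enough $\delta$ there are $c,C>0$ such that
$SG(\mu_n)\le Ce^{-cn}$.
\end{lemma}

\begin{proof}
Here $\eta(b^2)>0$. By \eqref{taylor}, for small $\delta$ and $0<|t|\le\delta$,
we have $Z(t)>1$ and $\eta_t(b)$ has the sign of $t$. Choose $c>0$, and then
$r\in(0,c/\delta]$, such that $\ln Z(t)\ge2c$ and $|\eta_t(b)|\ge2r$ for
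$\delta/2\le|t|\le\delta$.

Let $\bar b=n^{-1}\sum_ib(x_i)$ and let
$\tilde\mu_n=\int_{-\delta}^\delta Z(t)^n\eta_t^{\otimes n}dt$, a multiple of
$\mu_n$. Since $a\ge0$, its density with respect to $\eta^{\otimes n}$ is at
most $2\delta e^{n\delta|\bar b|}$. Hence
$\tilde\mu_n(|\bar b|\le r)\le2\delta e^{cn}$. On the other hand, Chebyshev's
inequality under $\eta_t^{\otimes n}$ gives
$\tilde\mu_n(\pm\bar b>r)\ge\frac\delta4e^{2cn}$ for large $n$. So
$p_0=\mu_n(|\bar b|\le r)$ and $p_\pm=\mu_n(\pm\bar b>r)$ satisfy, for large
$n$,
$$p_0\le8e^{-cn}\min(p_+,p_-),\qquad\max(p_+,p_-)\ge\tfrac14.$$
Let $F=\chi(\bar b)$, where $\chi$ is smooth and $\chi(y)=\pm1$ for
$\pm y\ge r$. Then $\mu_n(|\nabla F|^2)\le Cp_0$, while
$\Var_{\mu_n}(F)\ge4p_+p_-\ge\min(p_+,p_-)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
If $\lambda(h,w)\ge0$, choose $g$ and $\varepsilon_0$ with
$Q+2\varepsilon_0\le\lambda(h,w)+\varepsilon$. For small $\delta$, Lemma
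\ref{lines} gives (1), and one of Lemmas \ref{pos} and \ref{neg} gives (2). If
$\lambda(h,w)<0$, choose them with $Q+2\varepsilon_0<0$. Lemma \ref{pos} then
excludes $\gamma>0$, so Lemmas \ref{lines} and \ref{neg} give (1), (2) and (3).
\end{proof}

\begin{remark}\label{remLed}
By \eqref{ipp}, $1\le\eta(f^2)\eta(u^2)\le\eta(f^2)\,C_P(\eta)$, so that
$\lambda(h+w,0)\ge SG(\eta)$. Proposition \ref{HL} with $n=1$ gives the opposite
inequality. Thus, in the regular situation,
\begin{equation}\label{gap1}
\lambda(h+w,0)=SG(\eta).
\end{equation}
It follows that $\lambda(h,w)\ge SG(\eta)-\sup w''$, with equality when $w$ is
quadratic. This is how Proposition \ref{HL} yields Ledoux's criterion
\cite[Proposition 4.1]{CG}. A lower bound $\Hess W\ge\underline w$ is reduced to
convexity by moving $\underline w|x|^2/2$ into the product part.
\hfill$\diamondsuit$
\end{remark}

\section{Bounded oscillation along the axes.}\label{secOsc}

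From now on $D$ is bounded. We first dispose of the regularity of $W$. If $W$ is
convex and $\Oax W\le K$, then $\Osc W\le nK$. For a probability density
$\rho\in C_c^\infty(D)$ and $0<\varepsilon<1$, put
$$W^\varepsilon(x)=(1-\varepsilon)\int W\big((1-\varepsilon)x+\varepsilon y\big)
\rho(y)\,dy.$$
This function is convex and smooth on $\bar D$, and
$\Oax W^\varepsilon\le(1-\varepsilon)K$. As $\varepsilon\to0$ it converges to
$W$ pointwise and boundedly. Poincar\'e and log-Sobolev inequalities pass to the
limit, and so does the quotient in \eqref{lambda} for fixed $g$. We may
therefore assume $W$ smooth on $\bar D$ in all upper bounds on these constants.
We may also restrict the infimum defining $\lambda_K(h)$ to $w$ smooth on
$\bar J$ with $\Osc w<K$. In particular, for $h_i\in C^2(\bar J_i)$, Proposition
\ref{HL} gives
\begin{equation}\label{lower}
SG(\mu)\ge\min_i\lambda_K(h_i)\qquad\text{whenever }\Oax W\le K.
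\end{equation}

\begin{proof}[Proof of Theorem \ref{exact}]
One inequality is \eqref{lower}. For the other, take $w$ smooth and convex with
$\Osc w<K$, and apply Theorem \ref{converse} with $2\varepsilon<K-\Osc w$. By
(1), $\Oax W_n\le K$. Then (2) gives the formula and (3) gives the exponential
decay.

Suppose that $h''(s_0)<0$ for some $s_0\in J$. Take $g$ equal to $1$ near $s_0$,
and $w(s)=M(s-s_0)^2$. As $M\to\infty$, the quotient in \eqref{lambda} tends to
$h''(s_0)$. Hence $\lambda_K(h)<0$ for all large $K$.
\end{proof}

\begin{remark}\label{erratum}
Proposition 5.1 of \cite{CG}, as stated in the arXiv version, asserts that
$C_P(\mu)\le e^K\max_iC_P(\theta_i)$ for convex $W\in C^\infty(\R^n)$. The only
condition on the $h_i$ is that the one dimensional diffusions be conservative
and reversible. Take $J=(0,1)$ and $h(s)=h_0(s)+\frac1s+\frac1{1-s}$, with
$h_0\in C^\infty([0,1])$ such that $h$ is not convex. The condition holds, by
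the verification made in the proof of \cite[Corollary 5.2]{CG}, and
$C_P(\theta)<\infty$.

The last argument gives a quadratic $w$ with $\lambda(h,w)<0$. Theorem
\ref{converse} needs no regularity at the endpoints, so it produces $W_n$ with
bounded $\Oax W_n$ and exponentially large $C_P(\mu_n)$. Since $a$ and $b$ are
constant near each endpoint, \eqref{Wn} defines a smooth convex function on all
of $\R^n$. The statement is therefore false in this generality. Its proof treats
$(\partial_{ii}^2f)^2+h_i''(\partial_if)^2$ as non-negative, which is correct for
convex $h_i$. Corollary 5.2 of \cite{CG} assumes this and is not affected.
\hfill$\diamondsuit$
\end{remark}

\begin{remark}
No universal smallness condition on $K$ can replace the convexity of $h$. Let
$h\in C^2([0,1])$ and $w(s)=4K(s-\frac12)^2$. Remark \ref{remLed} and the usual
Holley--Stroock bound give $\lambda_K(h)\le e^KSG(\theta)-8K$. For any given
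$K>0$, this is negative when $h$ is a deep enough double well.
\hfill$\diamondsuit$
\end{remark}

\section{The log-concave case.}

By Section \ref{secOsc}, Theorem \ref{logconc} follows from a one dimensional
estimate.

\begin{proposition}
Let $h,w$ be convex and $C^2$ on $[x_-,x_+]$, with $\Osc w\le K$. Let $\sigma^2$
be the variance of $\theta$, so that $\sigma^2\le C_P(\theta)$. Then
$$\lambda(h,w)^{-1}\le\min\big(e^KC_P(\theta),\ 22\,E(K)\,\sigma^2\big).$$
\end{proposition}

\begin{proof}
The first bound is the argument of \cite{CG}. As $h''\ge0$, we have
$\lambda(h,w)\ge e^{-K}\lambda(h,0)$, and $\lambda(h,0)=SG(\theta)$ by
\eqref{gap1}.

For the second, we may assume that $0\in[x_-,x_+]$ and $\min h=h(0)=0$. After a
reflection if necessary, $w$ is non-increasing on $[x_-,0]$, so that $h'w'\ge0$
on $(x_-,0)$. For $g\in C_c^\infty((x_-,x_+))$ define
$$(G,H)=(ge^{-h},-h)\ \text{ on }[x_-,0],\qquad(G,H)=(g,h)\ \text{ on }[0,x_+].$$
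Then $H$ is non-decreasing, $G$ is Lipschitz, $G(x_-)=0$ and
$G^2e^{-H}=g^2e^{-h}$. Integrate over $(x_-,0)$ the identity
$$(g'^2+h''g^2)e^{-h-w}=\big((g'-h'g)^2+h'w'g^2\big)e^{-h-w}
+\big(h'g^2e^{-h-w}\big)'.$$
There is no boundary term, since either $h'(0)=0$ or $0$ is an endpoint. On
$(0,x_+)$ we simply use $h''\ge0$. This gives
\begin{equation}\label{QG}
\int(g'^2+h''g^2)\,e^{-h-w}\ge\int G'^2e^{-H-w}.
\end{equation}

Let $R=\int e^{-h/2}$. Convexity and $h(0)=0$ give $h(x+y)\ge h(x)+h(y)$ for $x$
and $y$ of the same sign. Splitting the integrals at $0$, we deduce
\begin{equation}\label{R}
\int_{x_-}^te^{H/2}\le R\,e^{H(t)/2},\qquad
\int_s^{x_+}e^{-H/2}\le R\,e^{-H(s)/2}.
\end{equation}
Indeed, $H(t)-H(s)\ge h(s-t)$ for $s<t<0$, and $H(t)-H(s)\ge h(t-s_+)$ for
$t>s_+=\max(s,0)$. This proves the second inequality, and the first is
symmetric.

We now use the convexity of $w$. For $x_-<s<t$ it gives
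$e^{w(s)-w(t)}\le e^{K(t-s)/(t-x_-)}$. The right hand side decreases in $s$ and
has mean $E(K)$ on $(x_-,t)$, while $e^{H/2}$ is non-decreasing. By Chebyshev's
inequality for monotone functions and \eqref{R},
$$\int_{x_-}^te^{w+H/2}\le E(K)\,R\,e^{w(t)+H(t)/2}.$$
The Cauchy--Schwarz inequality then yields
$$G(t)^2e^{-H(t)-w(t)}\le E(K)\,R\,e^{-H(t)/2}\int_{x_-}^tG'^2e^{-w-H/2}.$$
Integrating in $t$ and using \eqref{R} and \eqref{QG}, we obtain
$\lambda(h,w)^{-1}\le E(K)R^2$.

Finally, let $z=\int e^{-h}$ and let $\bar s$ be the mean of $\theta$. A density
bounded by $1/z$ has variance at least $z^2/12$. Hence
$$R^2\le\int\big(\sigma^2+(s-\bar s)^2\big)e^{-h}ds\
\int_\R\frac{ds}{\sigma^2+s^2}=2\pi\sigma z\le2\pi\sqrt{12}\,\sigma^2
<22\,\sigma^2.\qedhere$$
\end{proof}

\section{The case of the uniform measure.}

By Theorem \ref{exact}, the first claim of Theorem \ref{cube} says that
$\lambda_K(0)=\ell(K)^2$ on $(0,1)$. We have to minimize the first Dirichlet
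eigenvalue of $-g''+w'g'$. Such problems are studied in \cite{HNR} under
constraints like a uniform bound on the drift. Here the constraints are
monotonicity and a bound on the oscillation of $w$.

For a bounded $\beta:\R\to\R^+$, put
$$L(\beta)=\int_\R\frac{dy}{\beta(y)+\cosh y},\qquad
\kappa(\beta)=\int_\R\frac{\beta(y)\,dy}{\beta(y)+\cosh y}.$$
For the step function $\beta=s\mathbf 1_{(-\infty,z)}$, we have
$\kappa(\beta)=\kappa(s,z)$ and $L(\beta)=\kappa(s,z)/s+2\arctan e^{-z}$.

\begin{lemma}\label{step}
If $\beta\ge0$ is bounded, continuous and non-increasing, and
$\kappa(\beta)\le K$, then $L(\beta)\ge\ell(K)$.
\end{lemma}

\begin{proof}
Adding a constant to $\beta$ decreases $L$, and increases $\kappa$ continuously
up to infinity. So we may assume $\kappa(\beta)=K$. For $z\in[0,+\infty]$ let
$\beta_z=\beta(-z)\mathbf 1_{(-\infty,z)}$. Since
$\beta_0\le\beta\le\beta_\infty$, by continuity there is $z$ with
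$\kappa(\beta_z)=K$. The function
$$d=\frac{\beta_z}{\beta_z+\cosh}-\frac{\beta}{\beta+\cosh}$$
has integral $0$. It is non-negative on $(-z,z)$ and non-positive outside.
Therefore
$$L(\beta)-L(\beta_z)=\int\frac{d(y)}{\cosh y}\,dy
=\int d(y)\Big(\frac1{\cosh y}-\frac1{\cosh z}\Big)dy\ge0.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
\emph{Lower bound on $\lambda_K(0)$.} Let $w$ be smooth and convex on $[0,1]$
with $\Osc w\le K$, and $\lambda=\lambda(0,w)>0$. Let $g$ be the positive
solution of
$$g''-w'g'+\lambda g=0,\qquad g(0)=g(1)=0.$$
Since $g'e^{-w}$ is strictly decreasing, $g'$ has a single zero $x_*$. By
symmetry we may assume $x_*\le1/2$. On $(0,x_*)$ the Pr\"ufer type variable
$y=\ln(\sqrt\lambda\,g/g')$ goes from $-\infty$ to $+\infty$ and solves
\begin{equation}\label{prufer}
y'=2\sqrt\lambda\cosh y-w'.
\end{equation}
We claim that $y'>0$. If $y'(x_0)\le0$, then, $w'$ being non-decreasing, the
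constant $y(x_0)$ is a supersolution of \eqref{prufer} on $[x_0,x_*)$. So $y$
would stay bounded above, which is impossible.

We may thus take $y$ as the variable and set
$\beta(y)=\max(-w',0)/(2\sqrt\lambda)$. This function is bounded, continuous and
non-increasing. By \eqref{prufer},
$2\sqrt\lambda\,dx\ge dy/(\beta+\cosh y)$, with equality where $\beta>0$. Hence
$$\kappa(\beta)=\int_0^{x_*}\max(-w',0)\,dx\le K,\qquad
\sqrt\lambda\ge2\sqrt\lambda\,x_*\ge L(\beta)\ge\ell(K),$$
the last step being Lemma \ref{step}.

\smallskip
\emph{Upper bound on $\lambda_K(0)$.} Let $\kappa(s,z)=K$ and
$l=K/s+2\arctan e^{-z}$. Consider the trapezoidal well
$$w(x)=\max\big(0,\ K-2lsx,\ K-2ls(1-x)\big),$$
which is convex with oscillation $K$. Let $g$ solve $g''-w'g'+l^2g=0$ with
$g(0)=0$ and $g'(0)=1$. By \eqref{prufer} with $\lambda=l^2$, the function $y$
reaches $z$ at $x=K/(2ls)$, where $w$ reaches $0$, and it reaches $+\infty$ at
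$x=1/2$. So $g'(1/2)=0$. Reflecting $g$ about $1/2$ gives a function of
$H^1_0(0,1)$ whose quotient in \eqref{lambda} is $l^2$. Thus
$\lambda_K(0)\le\ell(K)^2$.

\smallskip
\emph{Asymptotics.} Let $s\ge1$ and $q=e^{-z}$. The ratio of
$(1+2sr)(1+\frac r{2s})$ to $r^2+2sr+1$ lies in $[1,1+\frac1{4s^2}]$ for
$r\ge0$. Therefore
$$\kappa(s,z)=\int_0^{1/q}\frac{2s\,dr}{r^2+2sr+1}
=\big(1+O(s^{-2})\big)\ln\frac{2s+q}{q+\frac1{2s}}.$$
Let $K\to\infty$ along pairs with $\kappa(s,z)=K$, $s\ge K$ and $q\le1$. Then
$q+\frac1{2s}=(2+o(1))\,se^{-K}$. If in addition $q\to0$, it follows that
\begin{equation}\label{asym}
\frac Ks+2\arctan q=(1+o(1))\Big(\frac Ks+4se^{-K}\Big)
\ge(4+o(1))\sqrt{Ke^{-K}}.
\end{equation}
For $s=\frac12\sqrt{Ke^K}$ and large $K$ we have
$\kappa(s,0)<K<\kappa(s,+\infty)$. So there is an admissible $q\le1$; it tends
to $0$, and equality holds in \eqref{asym}. In particular $\ell(K)\to0$. Almost
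minimizing pairs in \eqref{ell} must then satisfy $s\ge K$ and $q\to0$, so
\eqref{asym} applies to them. Hence $\ell(K)^2\sim16Ke^{-K}$.
\end{proof}

\begin{remark}
We do not know whether the uniform law is the worst log-concave factor, that is,
whether $\Lambda(K)=\pi^2/\ell(K)^2$ in \eqref{Lambda}.\hfill$\diamondsuit$
\end{remark}

\section{Log-Sobolev inequalities.}\label{secLS}

Let $C_{LS}(\mu)$ be the best constant in
$\Ent_\mu(f^2)\le2C_{LS}(\mu)\,\mu(|\nabla f|^2)$. Since $C_{LS}\ge C_P$, our
examples also bound $C_{LS}$ from below. To see how accurate they are, we follow
the transport scheme used in \cite{Kl} (see also \cite{CE}) and change the one
dimensional estimate.

\begin{proposition}
Under the assumptions of Theorem \ref{logconc},
$C_{LS}(\mu)\le4e^K\max_iC_{LS}(\theta_i)$. If all the $\theta_i$ are uniform on
$(0,1)$, then $C_{LS}(\mu)\le2E(K)$.
\end{proposition}

\begin{proof}
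By approximation, we may assume that $W$ and $f>0$ are smooth on $\bar D$ and
that $\nu=f^2\mu$ is a probability measure. Put $\mathcal H=\Ent_\mu(f^2)$. Let
$x\mapsto x+v(x)$ be the Knothe map from $\mu$ to $\nu$, and
$y\mapsto y+\bar v(y)$ its inverse. Both are $C^1$ and triangular, and $v_i$ and
$\bar v_i$ vanish on the two faces orthogonal to the $i$-th axis. Let
$$\Phi(r)=r-\ln(1+r)\ge0,\qquad
B_i=h_i(x_i+v_i)-h_i(x_i)-h_i'(x_i)v_i\ge0.$$
The change of variables formula, the convexity of $W$ and the identity
$\mu(\nabla V\cdot v)=\mu(\operatorname{div}v)$ give
\begin{equation}\label{knothe}
\mathcal H=\mu\Big(V(x+v)-V(x)-\sum_i\ln(1+\partial_iv_i)\Big)
\ge\sum_i\mu\big(\Phi(\partial_iv_i)+B_i\big),
\end{equation}
with equality if $W=0$. The same formula for the inverse map and the convexity
of $V$ give
$$\mathcal H\le\nu(\operatorname{div}\bar v-\nabla V\cdot\bar v)
=-\nu(\bar v\cdot\nabla\ln f^2)
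\le2\,\mu(|v|^2)^{1/2}\,\mu(|\nabla f|^2)^{1/2}.$$
So a bound $\mu(|v|^2)\le C\mathcal H$ for all such $f$ implies
$C_{LS}(\mu)\le2C$. We prove it on each line parallel to the $i$-th axis,
writing $v$ for $v_i$ and $w$ for $W_{i,x}$.

By the equality case in dimension one, $\theta_i(\Phi(v')+B_i)$ is the entropy,
relative to $\theta_i$, of the image of $\theta_i$ under the increasing map
$s\mapsto s+v(s)$. The Otto--Villani theorem \cite{OV,BGL} bounds the squared
Wasserstein distance $\theta_i(v^2)$ by $2C_{LS}(\theta_i)$ times this entropy.
Both integrands are non-negative, so inserting the weight $e^{-w}$ costs at most
$e^K$. We may thus take $C=2e^K\max_iC_{LS}(\theta_i)$.

In the uniform case, let $v'_-=\max(-v',0)$, so that $(v'_-)^2\le2\Phi(v')$. If
$v(s)>0$, then $v(s)\le\int_s^1v'_-\mathbf 1_{v>0}$, because $v(1)=0$. Convexity
gives $\int_s^1e^{w(t)-w(s)}dt\le(1-s)E(K)$. By the Cauchy--Schwarz inequality,
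$$\int_{\{v>0\}}v^2e^{-w}\le\frac{E(K)}2\int_{\{v>0\}}(v'_-)^2e^{-w}.$$
The same holds on $\{v<0\}$, using $v(0)=0$. Hence
$\int v^2e^{-w}\le E(K)\int\Phi(v')e^{-w}$, and we may take $C=E(K)$.
\end{proof}

With Theorem \ref{cube}, the worst log-Sobolev constant on the unit cube lies
between $(\frac1{16}+o(1))e^K/K$ and $2e^K/K$. For general log-concave factors,
a gap of order $K$ remains between our upper and lower bounds on $C_{LS}$.

\section{Appendix: about test functions.}

We prove Proposition \ref{HL}. Let $A=\Delta-\nabla V\cdot\nabla$. If $D=\R^n$,
let $\mathcal C=C_c^\infty(\R^n)$. If $D$ is bounded, let $\mathcal C$ be the
span of the products of cosines which diagonalize the Neumann Laplacian of $D$.

We first check that $A\mathcal C$ is dense in the space of centered functions of
$\mathbb L^2(\mu)$. On $\R^n$, let $F\in\mathbb L^2(\mu)$ be orthogonal to
$A\mathcal C$. By elliptic regularity $F\in H^1_{loc}$ and $AF=0$ weakly. So
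$\mu(|\nabla(\chi F)|^2)=\mu(F^2|\nabla\chi|^2)$ for $\chi\in C_c^\infty$.
Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$ shows that $F$ is
constant. On a box, let $F$ be centered. The Lax--Milgram theorem gives
$u\in H^1(D)$ with $\mu(\nabla u\cdot\nabla\psi)=-\mu(F\psi)$ for all
$\psi\in H^1(D)$. Then $u$ is a weak Neumann solution of
$\Delta u=F+\nabla V\cdot\nabla u\in\mathbb L^2$. The partial sums $u_N$ of its
cosine series therefore converge in $H^2(D)$, and $Au_N\to F$.

Next let $u\in\mathcal C$. On a box, $\partial_iu$ vanishes on the faces
orthogonal to the $i$-th axis, and so does $\partial^2_{ij}u$ for $j\ne i$. In
both cases, then, integration by parts produces no boundary term, and
$$\mu((Au)^2)=\mu\big(\|\Hess u\|_{HS}^2+\langle\nabla u,\Hess V\,\nabla u\rangle\big)
\ge\sum_i\mu\big((\partial_{ii}^2u)^2+h_i''(\partial_iu)^2\big).$$
Let $\lambda=\inf_{i,x}\lambda(h_i,W_{i,x})$, which we may assume positive. On
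each line parallel to the $i$-th axis, $g=\partial_iu$ is admissible in
\eqref{lambda}, directly on $\R$ and by density in $H_0^1$ on a bounded
interval. By Fubini's theorem, $\mu((Au)^2)\ge\lambda\,\mu(|\nabla u|^2)$. Hence,
for $f\in C_b^1(D)$,
$$\mu(fAu)^2=\mu(\nabla f\cdot\nabla u)^2
\le\lambda^{-1}\mu(|\nabla f|^2)\,\mu((Au)^2).$$
Letting $Au\to f-\mu(f)$ gives $\Var_\mu(f)\le\lambda^{-1}\mu(|\nabla f|^2)$.
\qed

\end{document}
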